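# The Minimax Computation Cost of Concurrent Convex Tasks with Unknown Distances to Their Optima

Claude

*Autonomous unpublished manuscript*

***Abstract*—A processing network that runs $M$ stochastic convex optimization tasks must divide its subgradient evaluations among them. The best division depends on the distances $R_1,\dots,R_M$ from the starting points to the optima, which are unknown. We study tasks with a common known smoothness constant $L$ and a common known bound $V$ on nonsmoothness and noise. Suppose the distances lie in a known range spanning $\Lambda$ binary orders of magnitude. With an expected budget of $W\gtrsim(M+\Lambda)\Lambda$ evaluations, our algorithm attains an expected total optimality gap of order**

$$\Big(\sum_j R_j\Big)\Bigg(\frac{L\big(\sum_j\sqrt{R_j}\big)^2}{W^2}+V\sqrt{\frac{M+\Lambda}{W}}\Bigg).$$

**When $M\ge\Lambda$, the dimension is high and the budget is not too small relative to the noise, this is optimal up to an absolute constant for every list of distances. The lower bound covers all randomized algorithms, even those told the list up to its order. Thus the logarithmic price of not knowing the distance, which is unavoidable for one task, disappears when enough tasks share a budget. Fixed shares of the budget can lose a factor $M^2$ on smooth tasks and $\sqrt{\log M}$ on stochastic Lipschitz tasks. We also treat unknown strong convexity moduli. Costs count subgradient evaluations only, not communication.**

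## I. Introduction

In distributed stochastic optimization, $n$ processors minimize the average of their local convex functions using stochastic subgradients. Training a model on a partitioned dataset and estimating a parameter in a sensor network both have this form. A computing center usually holds many such tasks at once, and an evaluation spent on one task is unavailable to the others.

For one task, the distributed stochastic subgradient method [2] is classical, and the optimal number of evaluations is known [3], [4]. Shi and Eryilmaz [1] brought concurrent tasks into the model. In their algorithm PUSSD, each processor works on a given task with probability $p$ and otherwise serves the remaining tasks. Their experiments measure the *total optimality gap* of two tasks whose optima lie at very different distances from the starting point. The best $p$ reflects these distances, and they leave its adaptive choice open.

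The difficulty is that neither the distances nor the gaps can be observed. A task that makes little progress may be finished, or it may be on a long and shallow slope. We ask how small the total gap can be made when the allocation and the optimizer may both adapt freely. Our contributions are as follows.

- We give an algorithm in which each task inherits a search radius from the task served before it (Section II). For convex tasks with common known constants, it attains the bound in the abstract with no hidden logarithms. A restarted version adapts to unknown strong convexity moduli (Section III).
- We prove a lower bound for every list of distances, in high dimension and under a mild condition on the budget (Section IV). It matches the upper bound when $M\ge\Lambda$. It applies in particular to PUSSD with any adaptive rule for $p$.
- We quantify the value of flexibility (Section V). Fixed shares can lose a factor $M^2$ or $\sqrt{\log M}$, depending on the function class. Knowing which task has which distance can be worth a further factor $\sqrt M$.

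### A. Related Works

The closest results concern one task with an unknown distance. If stochastic subgradients are bounded by $C$, parameter-free methods reach expected gap $O(CR\sqrt{\Lambda/W})$ [6]. Carmon and Hinder [7] showed that the factor $\sqrt\Lambda$ is necessary. Applying such a method to each task with equal shares gives $O(C\sqrt{M\Lambda/W}\sum_jR_j)$. We replace $M\Lambda$ by $M+\Lambda$ and prove that this is optimal. The gain is in the spirit of compound decision theory [20] and adaptive sensing [16].

For smooth tasks, accelerated parameter-free methods [8] with equal shares give the term $LM^2\sum_jR_j^2/W^2$, up to logarithms. Accelerated coordinate methods [11], [12] applied to the sum of the tasks have the same factor $M^2$. Our smooth term is never larger in order, and can be smaller by $M^2$. Without noise or constraints, that upper bound can also be derived by driving all gradient norms to a common level with the methods of [10]. We know of no earlier matching lower bound.

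Cluster schedulers such as SLAQ [13] allocate resources by extrapolating observed loss curves. Allocation with regret guarantees has been studied for estimating several means [14] and for bandits with diminishing rewards [15]. In those models, the samples reveal the value of further work.

Our proofs use several known devices. The inner solver is accelerated stochastic approximation [4], [5]. Lawrence et al. [9] used a norm penalty to estimate the distance to the optimum. Our count of radius changes follows Nesterov's amortized line search [17], applied across tasks instead of iterations. Confirming a noisy test by a random walk is standard [18]. Our main hard function is the smoothed maximum of [19], with a random rotation as in [21].

### B. Notation

The norm $\|\cdot\|$ is Euclidean. We write $a\lesssim b$ when $a\le cb$ for an absolute constant $c$. A *profile* is a vector $R=(R_1,\dots,R_M)$ of positive numbers, and

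$$\|R\|_1=\sum_jR_j,\qquad S=\sum_j\sqrt{R_j}.$$

For a range $[\rho_0,\bar\rho]$ of radii, $\Lambda=\log_2(2\bar\rho/\rho_0)$. Numerical constants are not optimized.

## II. Model and Basic Algorithm

A connected network of $n$ processors holds $M$ tasks. Task $j$ is

$$\min_{x\in\chi}f_j(x)=\frac1n\sum_{i=1}^nf_{ij}(x),\tag{1}$$

where $\chi\subseteq\mathbb R^d$ is closed, convex and contains the starting point $0$. In a *query*, one processor $i$ computes a stochastic subgradient of one $f_{ij}$ at a point of $\chi$, using a fresh sample. As in [1], each query has computation cost 1.

**Assumption 1.** *Each $f_j$ is convex and attains its minimum $f_j^\ast$ on $\chi$. A query to task $j$ at $x$, made at a uniformly random processor, has mean $g_j(x)\in\partial f_j(x)$ and variance at most $\sigma^2$. For all $x,y\in\chi$,*

$$f_j(y)\le f_j(x)+\langle g_j(x),y-x\rangle+\frac L2\|y-x\|^2+2C\|y-x\|.\tag{2}$$

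The constants $L,C,\sigma$ are known. We put $V=C+\sigma$ and assume $L+V>0$. The variance includes the differences between processors. Stochastic subgradients bounded by $C$, as assumed in [1], correspond to $L=0$ and $\sigma=C$. Smooth tasks correspond to $C=0$.

An *algorithm* chooses the task, processor and point of each query, using random coins and all earlier answers. It then outputs $x_1,\dots,x_M\in\chi$. We compare its expected cost with the expectation of the total gap

$$\mathcal G=\sum_{j=1}^M\big(f_j(x_j)-f_j^\ast\big).$$

Our algorithm fixes a slope $\gamma>0$, common to all tasks. It enlarges the search ball of a task while doing so lowers the objective at a rate of about $\gamma$ or more.

Its basic step is a *run* on a task $f$ with center $z\in\chi$ and radius $\rho$. The run approximately minimizes

$$h(x)=f(x)+\gamma\|x-z\|\quad\text{over}\quad X=\{x\in\chi:\|x-z\|\le\rho\}.$$

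Define its *weight* $\omega$ and length $N$ by

$$\omega=\sqrt{L\rho/\gamma}+V^2/\gamma^2,\qquad N=\lceil c_1\omega\rceil,$$

where $c_1=(13/\delta)^2$ and $\delta=10^{-3}$. Let $\beta=4L+VN^{3/2}/\rho$ and $\theta_t=2/(t+1)$. From $u^0=x^0=z$, the run computes, for $t=1,\dots,N$,

$$\begin{aligned}
y^t&=(1-\theta_t)x^{t-1}+\theta_tu^{t-1},\\
u^t&=\arg\min_{u\in X}\Big\{t\langle\tilde g^t,u\rangle+t\gamma\|u-z\|+\frac\beta2\|u-u^{t-1}\|^2\Big\},\\
x^t&=(1-\theta_t)x^{t-1}+\theta_tu^t.
\end{aligned}\tag{3}$$

Here $\tilde g^t$ is a query at $y^t$ to a uniformly random processor. The output is $\hat x=x^N$. The run is *inside* if $\|\hat x-z\|\le\rho/2$, and *outside* otherwise.

The two terms of $\omega$ are equal at the radius $\rho^\ast=V^4/(L\gamma^3)$. We set $\rho^\ast=\infty$ if $L=0$.

---

**Algorithm 1** Inherited-Radius Pass (IRP)

**Input:** slope $\gamma$, smallest radius $\rho_0$, centers $z_1,\dots,z_M\in\chi$ (by default $0$).

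Set $\rho\leftarrow\rho_0$. For $j=1,\dots,M$:

1. Set the stage number $k\leftarrow0$.
2. Set $m\leftarrow2+\lfloor\log_4(k+1)\rfloor$ if $\rho\le\rho^\ast$, and $m\leftarrow2$ otherwise. Start a counter at $1$.
3. Make independent runs on task $j$ with center $z_j$ and radius $\rho$. Add $1$ to the counter after an inside run and subtract $1$ after an outside run. Continue until the counter is $0$ or $m$.
4. If it is $0$, *reject*: set $\rho\leftarrow4\rho$ and $k\leftarrow k+1$, and return to Step 2.
5. If it is $m$, *accept*: let $x_j$ be the output of the last run, and pass $\rho\leftarrow\max\{\rho_0,\rho/4\}$ to the next task.

---

The tasks need not be related for inheritance to help. The radius falls by at most one level per task, so it rises only about $M+\Lambda$ times in the whole pass. An inherited radius that is too large shrinks geometrically, so its cost can be charged to the task that produced it. The counter prevents a long sequence of rejections from being ended by one unlucky run.

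**Remark 1.** *IRP needs no master node. The few vectors in (3) can travel along a shortest path to the next sampled processor, so each query uses at most as many links as the network diameter. We do not claim that this communication cost is optimal. Our lower bounds hold even when communication is free.*

## III. Convergence Results for IRP

**Theorem 1.** *Let Assumption 1 hold. Suppose task $j$ has a minimizer within distance $R_j$ of $z_j$, where $R_j\in[\rho_0,\bar\rho]$. Then IRP satisfies*

$$\mathbb E[f_j(x_j)-f_j^\ast]\le53\gamma\sum_{l\le j}2^{l-j}R_l\tag{4}$$

*for every $j$, and hence $\mathbb E\mathcal G\le106\gamma\|R\|_1$. The expected number of runs is $O(M+\Lambda)$, and their expected total weight is $O(b(\gamma))$, where*

$$b(\gamma)=(M+\Lambda)\frac{V^2}{\gamma^2}+S\sqrt{\frac L\gamma}.\tag{5}$$

*In particular, the expected cost is $O(M+\Lambda+b(\gamma))$.*

*Proof.* The proof is in Appendix A. □

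The $R_j$ are upper bounds, so distances below $\rho_0$ are simply rounded up. The theorem holds for every order of the tasks.

To meet a budget $W$, we must choose $\gamma$ without knowing $S$. We try decreasing values.

---

**Algorithm 2** IRP with a Budget

**Input:** $W$, $\rho_0$, $\bar\rho$. Put $\gamma_\ell=2^{-\ell}(L\bar\rho+V)$ and $B=W/(8c_1+8)$. A pass of *level* $\ell$ is IRP with slope $\gamma_\ell$ and centers $0$.

1. Complete one pass of level $0$.
2. Execute four independent copies of the sequence of passes of levels $1,2,\dots$. Halt a copy just before a run that would take its total weight above $B$.
3. Output the points of a completed pass of the highest level.

---

**Theorem 2.** *There is an absolute constant $c_2$ with the following property. Let Assumption 1 hold, let task $j$ have a minimizer of norm at most $R_j\in[\rho_0,\bar\rho]$, and let $W\ge c_2(M+\Lambda)\Lambda$. Then Algorithm 2 has expected cost at most $W$, and*

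$$\mathbb E\mathcal G\lesssim\|R\|_1\left(\frac{LS^2}{W^2}+V\sqrt{\frac{M+\Lambda}W}\right).\tag{6}$$

*Proof.* The proof is in Appendix B. □

Equation (5) describes the allocation in an amortized sense. The work caused by noise and nonsmoothness is shared equally. The work caused by curvature is shared in proportion to $\sqrt{R_j}$.

For strongly convex tasks, we move the centers between passes.

**Theorem 3.** *Let Assumption 1 hold, and let $f_j$ be $\mu_j$-strongly convex with $\mu_j>0$ unknown. Suppose bounds $\bar\mu\ge\max_j\mu_j$ and $\gamma_0\ge\max_j\|g_j(0)\|$ are known, with $\gamma_0>0$. For $\ell=0,\dots,K$, execute IRP with slope $\gamma_\ell=2^{-\ell}\gamma_0$ and smallest radius $\gamma_\ell/\bar\mu$, centering each pass after the first at the preceding outputs. Put $\Lambda'=\log_2(2\bar\mu/\min_j\mu_j)$. Then*

$$\mathbb E\mathcal G\lesssim\gamma_K^2\sum_j\frac1{\mu_j},$$

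*and the expected cost is at most a constant times*

$$(M+\Lambda')\frac{V^2}{\gamma_K^2}+(K+1)\Big(M+\Lambda'+\sum_j\sqrt{L/\mu_j}\Big).\tag{7}$$

*Proof.* The proof is in Appendix C. □

## IV. Lower Bounds for Every Profile

Let $\mathcal F(R)$ be the set of instances satisfying Assumption 1 in which, for some permutation $\pi$, each task $j$ has a minimizer of norm at most $R_{\pi(j)}$. An algorithm designed for $\mathcal F(R)$ knows the distance bounds but does not know which task has which. Define

$$\Phi(R,W)=\|R\|_1\left(\frac{LS^2}{W^2}+V\sqrt{\frac MW}\right).$$

In all lower bounds, $\chi$ is a ball of radius $D$ about $0$, and $d$ is sufficiently large in terms of the other parameters. The network is arbitrary. The bound on the expected cost is required on every instance of the class in question.

**Theorem 4.** *Let $W\ge M$.*

*(a) Let $R$ be any profile and $D\ge\max_jR_j$. Suppose that*

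$$\sigma\sqrt{M/W}\le C+L\|R\|_1/M.\tag{8}$$

*Every randomized algorithm with expected cost at most $W$ has $\mathbb E\mathcal G\gtrsim\Phi(R,W)$ on some instance of $\mathcal F(R)$.*

*(b) Let $\mu_1,\dots,\mu_M\in(0,L]$ and $D\ge\sigma/\min_j\mu_j$. Consider instances satisfying Assumption 1 and $\|g_j(0)\|\le\sigma$ whose tasks are strongly convex with these moduli in some order. Every randomized algorithm with expected cost at most $W$ has, on one of them,*

$$\mathbb E\mathcal G\gtrsim\frac{\sigma^2M}W\sum_j\frac1{\mu_j}.$$

*Proof.* The proof is in Appendix D. □

Condition (8) excludes budgets so small that the noise exceeds the slopes typical tasks can have. It is automatic when $\sigma\le C$. For $L=0$ and $\sigma=C$, the bound in (a) is proved with exact subgradients bounded by $C$, so it holds within the class of [1].

Theorems 2 and 4(a) together give our main result.

**Corollary 1.** *Let $R\in[\rho_0,\bar\rho]^M$, $M\ge\Lambda$ and $W\ge2c_2M\Lambda$. Under the conditions of Theorem 4(a), the minimax expected total gap over $\mathcal F(R)$ at expected cost $W$ is $\Theta(\Phi(R,W))$, with absolute constants. Algorithm 2 attains it without being given $R$.*

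Likewise, Theorem 3 is optimal up to a constant in the setting of Theorem 4(b), provided $M\ge\Lambda'$, $C\lesssim\sigma$ and the first term of (7) dominates.

The proof explains the product $\|R\|_1S^2$. A task with a distant optimum can imitate a task of radius $R_i$ for about $\sqrt{LR_i/\gamma}$ queries while hiding a slope $\gamma$. Checking all tasks therefore costs about $S\sqrt{L/\gamma}$, and failing to check them leaves a gap of about $\gamma\|R\|_1$.

## V. Comparison with Other Allocation Rules

### A. Fixed Shares

An algorithm has *fixed shares* if there are numbers $p_j$ with $\sum_jp_j\le1$ such that task $j$ receives at most $p_jW$ queries in expectation on every instance. This includes PUSSD with preset probabilities, as well as preset time division with any optimizer.

**Theorem 5.** *Let $M\ge16$, $W\ge M\ln M$, $R=(r,r/M^2,\dots,r/M^2)$ and $D\ge r$. For every algorithm with fixed shares, the worst-case expected total gap over $\mathcal F(R)$ is*

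*(a) $\Omega(Lr^2M^2/W^2)$ if $V=0$;*

*(b) $\Omega\big(Cr\sqrt{M\ln M/W}\big)$ if $L=0$ and $\sigma=C$.*

*Proof.* The proof is in Appendix E. □

On this profile, take the range $[r/M^2,r]$ and let $W$ satisfy the condition of Theorem 2. Algorithm 2 then attains $O(Lr^2/W^2)$ and $O(Cr\sqrt{M/W})$ in the two cases. The gains are $M^2$ and $\sqrt{\ln M}$.

### B. Few Tasks

When the profile is not given, the additive term $\Lambda$ in (6) is necessary. For $M=1$ this is the phenomenon found in [7].

**Proposition 1.** *Let $L=0$, $\sigma=C$, $D\ge\bar\rho$ and $W\ge M+\Lambda$. Suppose an algorithm has expected cost at most $W$ and $\mathbb E\mathcal G\le\varepsilon\|R\|_1$ on $\mathcal F(R)$ for every $R\in[\rho_0,\bar\rho]^M$. Then $\varepsilon\gtrsim C\sqrt{(M+\Lambda)/W}$.*

*Proof.* The proof is in Appendix E. □

### C. Known Distances

Suppose each task's distance is known and $W\ge2M$. Put $P=\sum_jR_j^{2/3}$, and give task $j$ one run with $\gamma=0$, radius $R_j$ and length $\lceil WR_j^{2/3}/(2P)\rceil$. By Lemma 1 in Appendix A, the expected total gap is $O(\Psi)$, where

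$$\Psi=LP^3/W^2+VP^{3/2}/\sqrt W.$$

We have $\|R\|_1\le P^{3/2}$, and Hölder's inequality gives $S^2\le\sqrt M\,P^{3/2}$. Hence $\Phi\le\sqrt M\,\Psi$. For $R=(1,M^{-3/2},\dots,M^{-3/2})$ we have $P\le2$ and $S^2\ge\sqrt M$, so $\Phi\gtrsim\sqrt M\,\Psi$. Under the conditions of Theorem 4(a), no adaptive rule recovers this factor.

## VI. Conclusion

For convex tasks with common known constants, we found the best order of the total optimality gap at a given expected computation cost, under the conditions of Corollary 1. One algorithm attains it for all profiles in a given range, and it pays for the unknown scale once instead of once per task. Three questions remain open: tasks with different unknown smoothness and noise levels, simultaneous optimality in communication, and the strongly convex lower bound for almost surely bounded subgradients.

## Appendix A: Proof of Theorem 1

We first repeat the analysis of [4], [5], because we need to separate the deterministic error from the random error.

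**Lemma 1.** *For any $N\ge1$ and $\gamma\ge0$, the error $e=h(\hat x)-\min_Xh$ of (3) satisfies $e\le4L\rho^2/N^2+Y$, where $Y\ge0$ and $\mathbb EY\le13V\rho/\sqrt N$.*

*Proof.* Let $w$ minimize $h$ on $X$. Put $A_t=t(t+1)/2$, $\Delta_t=u^t-u^{t-1}$ and $\xi_t=\tilde g^t-g(y^t)$. Since $x^t-y^t=\theta_t\Delta_t$ and $A_t\theta_t=t$, inequality (2) and convexity give

$$\begin{aligned}A_th(x^t)\le{}&A_{t-1}h(x^{t-1})+t\big[f(w)+\langle g(y^t),u^t-w\rangle+\gamma\|u^t-z\|\big]\\&+L\|\Delta_t\|^2+2Ct\|\Delta_t\|.\end{aligned}$$

The optimality of $u^t$ gives

$$t\big[\langle\tilde g^t,u^t-w\rangle+\gamma\|u^t-z\|-\gamma\|w-z\|\big]\le\frac\beta2\big(\|w-u^{t-1}\|^2-\|w-u^t\|^2-\|\Delta_t\|^2\big).$$

Combine these inequalities, use $\beta/2-L\ge\beta/4$, maximize over $\|\Delta_t\|$, and sum over $t$. This yields $A_Ne\le\beta\rho^2/2+Z$, where

$$Z=\sum_{t=1}^Nt\langle\xi_t,w-u^{t-1}\rangle+\sum_{t=1}^N\frac{t^2(2C+\|\xi_t\|)^2}\beta.$$

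The first sum is a martingale with second moment at most $4\rho^2\sigma^2N^3$. The second has mean at most $4V\rho N^{3/2}$. Since $A_N\ge N^2/2$, we may take $Y=V\rho/\sqrt N+2|Z|/N^2$. □

With $N=\lceil c_1\omega\rceil$, the lemma gives

$$e\le\delta\gamma\rho+Y,\qquad\mathbb EY\le\delta\gamma\rho\kappa,\qquad\kappa=\min\{1,(\rho^\ast/\rho)^{1/4}\}.\tag{9}$$

Fix task $j$, and let $F(r)=\min\{f_j(x):x\in\chi,\ \|x-z_j\|\le r\}$. This function is convex and nonincreasing, and equals $f_j^\ast$ for $r\ge R_j$. For a stage with radius $\rho$, define the slope

$$s=\frac{F(\rho/2)-F(\rho)}{\rho/2}\ge0.$$

**Lemma 2.** *Condition on reaching stage $k$ of task $j$ with radius $\rho$, and let $a$ be the probability that this stage accepts.*

*(i) If $\rho\ge4R_j$, then $1-a\le6\delta$.*

*(ii) If $s\ge4\gamma$, then $as\le\gamma\kappa16^{2-m}$.*

*(iii) $\mathbb E[(f_j(x_j)-f_j^\ast)\mathbf 1_{\rm accept}]\le2\delta\gamma\rho+a\gamma\rho+asR_j$.*

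*(iv) The expected number of runs in the stage is at most $3+112(k+1)a$.*

*Proof.* Let $q$ be the probability that a run is inside. The counter is a random walk that steps up with probability $q$.

(i) Here $\min_Xh\le f_j^\ast+\gamma\rho/4$, while an outside run has $h(\hat x)\ge f_j^\ast+\gamma\rho/2$. An outside run thus has $Y\ge\gamma\rho/5$, so $1-q\le5\delta$ by Markov's inequality. The walk reaches $0$ with probability at most $(1-q)/q\le6\delta$.

(ii) We have $\min_Xh\le F(\rho)+\gamma\rho$, while an inside run has $h(\hat x)\ge F(\rho)+s\rho/2$. An inside run thus has $e\ge s\rho/4$ and $Y\ge s\rho/5$. Hence $q\le5\delta\gamma\kappa/s$, and

$$\frac q{1-q}\le\min\Big\{\frac{\gamma\kappa}s,\frac1{16}\Big\}.$$

The claim follows from $a\le(q/(1-q))^{m-1}$.

(iii) Convexity gives $F(\rho)-f_j^\ast\le sR_j$. So every run satisfies $f_j(\hat x)-f_j^\ast\le e+\gamma\rho+sR_j$. Given acceptance, the last run is distributed as a run conditioned on being inside. Its mean error is therefore at most $2\delta\gamma\rho/q$. Finally, $a\le q$ because acceptance requires the first step to be up. The case $q=0$ is trivial.

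(iv) If $q\le1/3$, the drift is at most $-1/3$, and Wald's identity bounds the expected duration by $3$.

For any $q$, either the square of the counter or the square of its distance to $m$ grows by at least $1$ per step in expectation. So the expected duration is at most $m^2$. If $q>1/3$, then $a\ge3^{-m}$, and

$$m^2\le m^23^ma\le7\cdot4^ma\le112(k+1)a.\qquad\square$$

*Radii.* Let $\rho_j$ be the radius at which task $j$ accepts, and let $k_j$ be its number of rejections. Put $\tilde R_j=\sum_{l\le j}2^{l-j}R_l$. Then

$$\sum_j\tilde R_j\le2\|R\|_1,\qquad\sum_j\sqrt{\tilde R_j}\le4S,\qquad\tilde R_j\le2\bar\rho.\tag{10}$$

Condition on the starting radius of task $j$. Let $\rho'$ be the first radius in its sequence of possible stages that is at least $4R_j$. Since $\rho_0\le R_j$, we have $\rho'\le\rho_{j-1}/4+16R_j$, where the first term can be omitted for $j=1$.

By (i), $\mathbb P(\rho_j\ge4^t\rho')\le(6\delta)^t$. So the task accepts almost surely, and the conditional mean of $\rho_j$ is at most $\rho'/(1-24\delta)\le1.1\rho'$. Induction on $j$ gives

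$$\mathbb E\rho_j\le18\tilde R_j.\tag{11}$$

*Gap.* Sum (iii) over the stages of task $j$, weighting each by the probability of reaching it. The visited radii sum to at most $4\rho_j/3$. Hence the first two terms contribute at most $1.01\gamma\,\mathbb E\rho_j$.

For the third term, condition again on the starting radius. The stages with $s<4\gamma$ contribute at most $4\gamma R_j$ in total. For the others, (ii) gives

- $as\le16\gamma/(k+1)^2$ when $\rho\le\rho^\ast$;
- $as\le\gamma(\rho^\ast/\rho)^{1/4}$ when $\rho>\rho^\ast$.

These two series sum to at most $30\gamma$. The expected gap is therefore at most $1.01\gamma\,\mathbb E\rho_j+34\gamma R_j\le53\gamma\tilde R_j$, which is (4).

*Cost.* Inheritance gives $\rho_j\ge4^{k_j-1}\rho_{j-1}$, so

$$\sum_jk_j\le M+\log_4(\rho_M/\rho_0).$$

By (10), (11) and Jensen's inequality, $\mathbb E\sum_j(k_j+1)\lesssim M+\Lambda$. By (iv), the expected number of runs is at most $115\,\mathbb E\sum_j(k_j+1)$.

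A run with $\rho\le\rho^\ast$ has weight at most $2V^2/\gamma^2$. A stage with $\rho>\rho^\ast$ consists of one run, of weight at most $2\sqrt{L\rho/\gamma}$. For task $j$ these latter weights sum to at most $4\sqrt{L\rho_j/\gamma}$. Finally, $\sum_j\mathbb E\sqrt{\rho_j}\lesssim S$ by (10) and (11). This proves the weight bound, and the cost bound follows from $N\le1+c_1\omega$. □

## Appendix B: Proof of Theorem 2

*Cost.* The pass of level $0$ has expected cost $O(M+\Lambda)$, since $b(\gamma_0)\le2M+\Lambda$. The passes of levels below $\Lambda$ make $O((M+\Lambda)\Lambda)$ runs in expectation.

For $\ell\ge\Lambda$ we have $\gamma_\ell\le\max\{L\rho_0,V\}$. Every run at such a level has $\omega\ge1$, and so $N\le(c_1+1)\omega$. The expected total cost is thus at most

$$4(c_1+1)B+O((M+\Lambda)\Lambda),$$

which is at most $W$ when $c_2$ is large enough.

*Gap.* For the analysis, continue each copy forever. Put

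$$\gamma^\ast=LS^2/B^2+V\sqrt{(M+\Lambda)/B}.$$

For $\gamma\ge\gamma^\ast$ we have $b(\gamma)\le2B\sqrt{\gamma^\ast/\gamma}$. Also $\sqrt2\,b(\gamma)\le b(\gamma/2)\le4b(\gamma)$ for all $\gamma$. So levels $1,\dots,\ell+1$ of one copy have expected total weight $O(b(\gamma_\ell))$. If $\gamma_\ell\ge\gamma^\ast$, Markov's inequality shows that the copy is halted before completing level $\ell+1$ with probability $O(\sqrt{\gamma^\ast/\gamma_\ell})$.

If the output comes from level $\ell$ of one copy, none of the other three copies completed level $\ell+1$. This last event is independent of the first copy. The same reasoning applies to the separate pass of level $0$. Gaps are nonnegative, so Theorem 1 gives

$$\mathbb E\mathcal G\lesssim\|R\|_1\sum_{\ell\ge0}\gamma_\ell\min\{1,(\gamma^\ast/\gamma_\ell)^{3/2}\}\lesssim\gamma^\ast\|R\|_1.$$

Since $B$ is a constant multiple of $W$, this is (6). □

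## Appendix C: Proof of Theorem 3

Let $R_{j,\ell}$ be the larger of $\gamma_\ell/\bar\mu$ and the distance from the center of task $j$ in pass $\ell$ to its minimizer. Let $G_{j,\ell}$ be its gap after that pass. For $\alpha\in\{1/2,1\}$, put

$$U_\alpha=\sum_j\mu_j^{-\alpha},\qquad X_\ell=\mathbb E\sum_jR_{j,\ell}^\alpha.$$

Apply (4) conditionally on the centers. Jensen's inequality and (10) give $\mathbb E\sum_j(2G_{j,\ell})^\alpha\le424\gamma_\ell^\alpha X_\ell$. Strong convexity gives

$$R_{j,\ell+1}^\alpha\le(2G_{j,\ell}/\mu_j)^{\alpha/2}+(\gamma_{\ell+1}/\mu_j)^\alpha.$$

By the Cauchy–Schwarz inequality,

$$X_{\ell+1}\le\sqrt{424\,\gamma_\ell^\alpha U_\alpha X_\ell}+\gamma_{\ell+1}^\alpha U_\alpha.$$

Thus $a_\ell=X_\ell/(\gamma_\ell^\alpha U_\alpha)$ satisfies $a_{\ell+1}\le2\sqrt{424a_\ell}+1$. The minimizer of task $j$ has norm at most $\|g_j(0)\|/\mu_j$, so $a_0\le1$. It follows that $a_\ell$ is bounded by an absolute constant.

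The case $\alpha=1$ and Theorem 1 give the gap bound. By Jensen's inequality, the same case gives

$$\mathbb E\log_2\big(2\bar\mu\max_jR_{j,\ell}/\gamma_\ell\big)\lesssim M+\Lambda'.$$

IRP does not use $\bar\rho$, so we may apply Theorem 1 conditionally with $\bar\rho=\max_jR_{j,\ell}$. Using the case $\alpha=1/2$, pass $\ell$ has expected cost

$$O\big((M+\Lambda')(1+V^2/\gamma_\ell^2)+\sqrt L\,U_{1/2}\big).$$

Summing over $\ell$ gives (7). □

## Appendix D: Proof of Theorem 4

All processors receive the same functions and oracles, so the choice of processor is irrelevant.

An *$(N,\Delta)$-disguise* is a jointly random pair of tasks with oracles, called the *decoy* and the *hidden task*, with the following property. Let any randomized procedure query the decoy and output a point of $\chi$. With probability at least $3/4$, one of these events occurs:

- the procedure makes more than $N$ queries;
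- the hidden task would have given the same answers, and the output has gap at least $\Delta$ on it.

We call the task indices *positions*. Suppose each position $i$ has an integer $N_i\ge0$ and a decoy distribution, the decoy being the zero function if $N_i=0$. Let $\mathcal B$ be a set of labels. Suppose that whenever $N_i\ge1$ and $b\in\mathcal B$, the decoy of position $i$ belongs to an $(N_i,\Delta_b)$-disguise.

We build a random instance as follows. Each label independently selects position $i$ with probability $\pi_i=N_i/\sum_lN_l$. A selected position receives the hidden task of the smallest label that selected it. The other positions receive their decoys. Given the selections, the positions are drawn independently.

**Lemma 3.** *Suppose $\sum_iN_i\ge4W$ and $(|\mathcal B|-1)\max_i\pi_i\le1/4$. Suppose that, on every instance built in this way from any subset of the labels, an algorithm makes at most $W$ queries in expectation to the positions with $N_i\ge1$. Then on the random instance $\mathbb E\mathcal G\ge\frac14\sum_{b\in\mathcal B}\Delta_b$.*

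*Proof.* Fix $b$ and condition on the selections of the other labels. Execute the algorithm on the instance built without $b$, and let $Q_i$ count its queries to position $i$. Markov's inequality gives

$$\sum_i\pi_i\,\mathbb P(Q_i>N_i)\le W\Big/\sum_lN_l\le\frac14.$$

The selection of $b$ is independent of this execution. With probability at least $3/4$ it is a position that no other label selected. At such a position, apply the disguise property, treating the rest of the instance as part of the procedure.

With probability at least $\frac34\cdot\frac34-\frac14\ge\frac14$, label $b$ is alone at its position, inserting its hidden task changes no answer, and the gap there is at least $\Delta_b$. Labels that are alone occupy distinct positions, so their contributions add. □

**Lemma 4.** *Let $N\ge1$ and $0<r\le r'\le D$. For large $d$ there is an $(N,\Delta)$-disguise with exact gradients, satisfying Assumption 1, with*

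$$\Delta=\max\Big\{\frac{Lrr'}{120N^2},\ \frac{Cr'}{3\sqrt N}\Big\}.$$

*The decoy does not depend on $r'$ and has a minimizer of norm at most $r$. The hidden task has a minimizer of norm at most $r'$.*

*Proof.* Put $T=N+1$ and $\lambda=r/(10(T+1)\sqrt T)$. Draw a uniformly random orthonormal family $v_1,\dots,v_T$. For $H\ge0$, define

$$\phi_H(x)=\max\Big\{\max_{t\le T}\big(\langle v_t,x\rangle-5t\lambda\big),\ -5(T+1)\lambda-H\Big\}$$

and its Moreau envelope

$$\psi_H(x)=\min_y\Big\{\phi_H(y)+\frac{\|x-y\|^2}{2\lambda}\Big\}.$$

The envelope is convex, $1$-Lipschitz and $1/\lambda$-smooth. It lies between $\phi_H-\lambda/2$ and $\phi_H$, and has the same minimum value and minimizers as $\phi_H$. Its gradient at $x$ is determined by $\phi_H$ on the ball of radius $\lambda$ about $x$.

The point $-(5(T+1)\lambda+H)\sum_tv_t$ is a minimizer, and its norm is $r/2+H\sqrt T$. Take $H=0$ for the decoy and $H=r'/(2\sqrt T)$ for the hidden task. Multiply both envelopes by $\max\{L\lambda,C\}$. The resulting functions are $L$-smooth or $C$-Lipschitz, so (2) holds.

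Call $x$ *$t$-blind* if $|\langle v_l,x\rangle|\le\lambda$ for all $l\ge t$. On the ball of radius $\lambda$ about such a point, the $t$th affine piece is at least $-(5t+2)\lambda$. All later pieces, and the constant piece, are at most $-(5t+3)\lambda$. So $\nabla\psi_H(x)$ depends only on $x,v_1,\dots,v_t$, and not on $H$.

A $t$-blind point is also $T$-blind, and hence satisfies $\psi_H(x)\ge-(5T+3/2)\lambda$. Its gap on the hidden task is therefore at least $\max\{L\lambda,C\}H\ge\Delta$.

It remains to show that the points are blind with high probability. Consider an auxiliary interaction in which query $t$ is answered using the envelope of the first $t$ affine pieces only. Count the output as a final query, and consider at most the first $T$ points.

The $t$th point depends only on $v_1,\dots,v_{t-1}$ and independent randomness. Given these, each $v_l$ with $l\ge t$ is a uniform unit vector in a subspace of dimension greater than $d-T$. By Chebyshev's inequality and a union bound, the $t$th point is $t$-blind for every $t$, except with probability at most

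$$\frac{T^2D^2}{\lambda^2(d-T)}.$$

This is at most $1/4$ for large $d$. Outside the exceptional event, the auxiliary interaction agrees with both true interactions on these points. □

### Part (a)

Order the profile so that $R_1\ge\dots\ge R_M$. It suffices to prove the $L$, $C$ and $\sigma$ terms of $\Phi$ separately.

*The $L$ term.* First suppose $\sqrt{R_1}>S/4$. Use one position and one label, with $N=\lceil4W\rceil$ and $r=r'=R_1$. Lemmas 3 and 4 give $\mathbb E\mathcal G\gtrsim LR_1^2/W^2$. This suffices because $\|R\|_1S^2\le S^4\le256R_1^2$.

Now suppose $\sqrt{R_1}\le S/4$. Let $k$ be the least index with $\sum_{b\le k}\sqrt{R_b}\ge S/8$. Since the profile is nonincreasing,

$$\sum_{i>k}\sqrt{R_i}\ge\frac{5S}8,\qquad(k-1)\sqrt{R_{k+1}}\le\frac S8,\qquad\sum_{b\le k}R_b\ge\frac{\|R\|_1}8.$$

Take $\mathcal B=\{1,\dots,k\}$. Set $N_i=0$ for $i\le k$ and $N_i=\lfloor8W\sqrt{R_i}/S\rfloor$ for $i>k$. Then $\sum_iN_i\ge5W-M\ge4W$ and $\max_i\pi_i\le2\sqrt{R_{k+1}}/S$. So both numerical conditions of Lemma 3 hold.

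Use Lemma 4 with $r=R_i$ and $r'=R_b$. Every resulting instance lies in $\mathcal F(R)$: when label $b$ occupies position $i$, exchange the radii assigned to positions $b$ and $i$. We may take

$$\Delta_b=\frac{LR_bS^2}{120\cdot64\,W^2},$$

and Lemma 3 gives $\mathbb E\mathcal G\gtrsim L\|R\|_1S^2/W^2$.

*The $C$ term.* Give every position $N=\lceil4W/M\rceil\le5W/M$, and take $\mathcal B=\{1,\dots,\lceil M/4\rceil\}$. The conditions of Lemma 3 hold, and $\sum_{b\in\mathcal B}R_b\ge\|R\|_1/4$. Lemma 4 with $r=R_M$ and $r'=R_b$ gives instances in $\mathcal F(R)$ with $\mathbb E\mathcal G\gtrsim C\|R\|_1\sqrt{M/W}$.

*The $\sigma$ term.* Keep this $N$, and put

$$\gamma=\frac\sigma{32}\sqrt{M/W},\qquad q=\frac1{8N}.\tag{12}$$

Remove from $\mathcal B$ the labels with $R_b<\|R\|_1/(4M)$. The remaining radii sum to at least $3\|R\|_1/16$. By (8), each of them satisfies $\gamma\le\max\{C,LR_b/4\}$.

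The decoy is the zero function, with answer $0$. The hidden task of label $b$ is $\gamma$ times the Moreau envelope, with parameter $R_b/4$, of $\max\{R_b-\langle v,x\rangle,0\}$, where $v$ is a uniformly random unit vector. It is $\gamma$-Lipschitz and $4\gamma/R_b$-smooth, so it satisfies (2). It is minimized at $R_bv$.

Its oracle returns the gradient divided by $q$ with probability $q$, and $0$ otherwise. The variance is at most $\gamma^2/q\le\sigma^2$. With probability at least $7/8$, the first $N$ answers are $0$. For large $d$, the output $x$ obtained from the decoy satisfies $|\langle v,x\rangle|\le R_b/4$ with probability at least $7/8$. Its gap is then at least $\gamma R_b/2$.

This is an $(N,\gamma R_b/2)$-disguise. Lemma 3 gives $\mathbb E\mathcal G\gtrsim\sigma\|R\|_1\sqrt{M/W}$.

### Part (b)

We may assume $\sigma>0$. Use $N=\lceil4W/M\rceil$ at every position, and take $\gamma,q$ from (12). Let $\mathcal B$ label the $\lceil M/4\rceil$ smallest moduli. Every decoy is $\frac L2\|x\|^2$, with its exact gradient. The hidden task of label $b$ is

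$$f(x)=\frac L2\|x\|^2-\frac{L-\mu_b}2\langle v,x\rangle^2-\gamma\langle v,x\rangle,$$

where $v$ is a uniformly random unit vector. It is $L$-smooth and $\mu_b$-strongly convex, has $\|\nabla f(0)\|=\gamma\le\sigma$, and is minimized at $\gamma v/\mu_b\in\chi$.

On the slab $|\langle v,x\rangle|\le\gamma/(2L)$ we have $\|\nabla f(x)-Lx\|\le2\gamma$. There the oracle returns $Lx+(\nabla f(x)-Lx)/q$ with probability $q$, and $Lx$ otherwise. Elsewhere it returns $\nabla f(x)$. Its variance is at most $4\gamma^2/q\le\sigma^2$.

The interaction with the decoy is independent of $v$. For large $d$, its first $N$ queries and its output all lie in the slab with probability at least $7/8$. With probability at least $7/8$, none of the first $N$ oracle coins selects the rare answer. Every point of the slab has gap at least $\gamma^2/(8\mu_b)$.

This is an $(N,\gamma^2/(8\mu_b))$-disguise. Lemma 3 completes the proof, since $\sum_{b\in\mathcal B}1/\mu_b\ge\frac14\sum_j1/\mu_j$. □

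## Appendix E: Proofs of Theorem 5 and Proposition 1

*Theorem 5(a).* Some position has $p_j\le1/M$. Apply Lemmas 3 and 4 to this position alone, with one label, budget $W/M$, $N=\lceil4W/M\rceil$ and $r'=r$.

*A testing argument.* The other two claims use a common construction. Let $0<\gamma\le C/2$ and $r\le D$, and write $x^{(1)}$ for the first coordinate of $x$. Under $\mathbb P_0$, every task is $\gamma|x^{(1)}|$. Under $\mathbb P_j$, task $j$ is replaced by $\gamma|x^{(1)}-r|$. Each oracle returns $\pm C$ times the first basis vector, with mean equal to a subgradient.

The relative entropy between any two such answer distributions is at most $6\gamma^2/C^2$. If $Q_j$ counts the queries to task $j$, the chain rule gives

$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le6\gamma^2\,\mathbb E_jQ_j/C^2.$$

Let $E_j=\{x_j^{(1)}\ge r/2\}$. Task $j$ has gap at least $\gamma r/2$ on $E_j$ under $\mathbb P_0$, and on the complement of $E_j$ under $\mathbb P_j$. Data processing gives

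$$\mathbb P_j(E_j)\ln\big(1/\mathbb P_0(E_j)\big)\le\mathrm{KL}(\mathbb P_j\|\mathbb P_0)+\ln2.$$

Suppose that, for some $A\ge16$,

$$\mathbb P_0(E_j)\le2/A\quad\text{and}\quad\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le0.12\ln A.\tag{13}$$

Then $\mathbb P_j(E_j)\le1/2$, and hence $\mathbb E_j\mathcal G\ge\gamma r/4$.

*Theorem 5(b).* Take $\gamma=\frac C{10}\sqrt{M\ln M/W}$. If $\sum_j\mathbb P_0(E_j)\ge1$, then $\mathbb E_0\mathcal G\ge\gamma r/2$. Otherwise, note that at least $M/2$ positions have $p_j\le2/M$, and one of them has $\mathbb P_0(E_j)\le2/M$. For that position, (13) holds with $A=M$. □

*Proposition 1.* Theorem 4(a) gives $\varepsilon\gtrsim C\sqrt{M/W}$. Put $A=\bar\rho/(M\rho_0)$. If $A<16$, then $\Lambda\lesssim M$ and we are done.

Otherwise take $r=\bar\rho$ and $\gamma=\frac C{10}\sqrt{\ln A/W}$, and suppose $\varepsilon\le\gamma/16$. The guarantee for the profile $(\rho_0,\dots,\rho_0)$ gives

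$$\mathbb P_0(E_1)\le\frac{2\varepsilon M\rho_0}{\gamma\bar\rho}\le\frac2A.$$

Since $\mathbb E_1Q_1\le W$, condition (13) holds, and $\mathbb E_1\mathcal G\ge\gamma\bar\rho/4$. But the guarantee for $(\bar\rho,\rho_0,\dots,\rho_0)$ gives $\mathbb E_1\mathcal G\le2\varepsilon\bar\rho\le\gamma\bar\rho/8$, a contradiction.

Thus $\varepsilon\gtrsim C\sqrt{\ln A/W}$. The claim follows because $\Lambda\lesssim M+\ln A$. □
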